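# The price of convexity for equilibrium layers in Gaussian nonlinear PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsuchida and Ong showed that maximum a-posteriori (MAP) inference in nonlinearly parameterised PCA is a deep equilibrium layer. They guarantee a unique equilibrium through a spectral condition that makes inference convex. We ask how much dimension reduction such a guarantee gives up. We take the likelihood to be Gaussian and count explained variance net of the prior's penalty.

For data equidistant from their mean, if any continuous decoder with $l$ latents and convex inference explains a fraction $\beta$ of the variance, then $l$ principal components explain $\Omega(\beta^3/l)$. The factor $l$ is optimal over smooth decoders. It disappears for smooth Lipschitz decoders with Gaussian latents.

Uniqueness itself can cost far less. We construct $N$ points, in high ambient dimension, on which explaining 99% of the variance takes $\Theta(N)$ latents under the spectral condition and $\Theta(\sqrt N)$ with the best convex inference. Exactly two latents are needed if we ask only for a unique nondegenerate equilibrium throughout the convex hull of the data. The two-latent layer has the original architecture and comes from the hyperbolic plane.

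## 1 Introduction

A deep equilibrium model (DEQ) defines the output of a layer by a fixed point equation (Bai et al., 2019). For this to describe a function, the equation should have exactly one solution. The usual ways to ensure this are contraction, monotonicity and convexity (Winston and Kolter, 2020; El Ghaoui et al., 2021).

Tsuchida and Ong (2022) derive a DEQ from a latent variable model. Their layer, Principal Equilibrium Dimensions (PED), returns the MAP latent of an observation under a nonlinear decoder. A bound on the spectral norm of the weights makes the MAP problem strongly convex, so the layer is well-posed.

A nonlinear decoder is useful if it describes data with fewer latents than PCA needs. One may hope to obtain this benefit by weakening the spectral bound or enlarging the class of decoders. We determine how far such improvements can go while inference remains convex. We then show that well-posed layers can go much further.

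**Contributions.** All results concern Gaussian likelihoods, with models scored by squared reconstruction error plus the prior's penalty on the latents.

- We bound the advantage of convex inference over PCA, for any continuous decoder and any nonnegative penalty (Theorem 1). With Gaussian latents and a smooth Lipschitz decoder, the bound is dimension-free (Theorem 2).
- We construct a smooth decoder that attains the dependence on $l$ in Theorem 1 (Theorem 3). It is not a shallow PED decoder.
- We show that on one-hot data the spectral condition saves at most a constant factor in dimension at high accuracy, whatever the nonlinearity (Theorem 4).
- We construct a shallow PED layer with two latents that is well-posed on the convex hull of its data. It explains almost all of the variance, while two principal components explain almost none (Theorem 5).

Table 1 collects the consequences for a single dataset.

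| Decoder | Guarantee | Latents needed |
|---|---|---|
| Linear (PCA) | Automatic | $\Theta(N)$ |
| Shallow PED, any $C^2$ nonlinearity | Spectral condition | $\Theta(N)$ |
| Any continuous decoder | Convex inference | $\Theta(\sqrt N)$ |
| Shallow PED, or any $C^2$ decoder | Well-posed on the hull | $2$ |

*Table 1: The smallest latent dimension that explains 99% of the variance of the $N$-point dataset of §4, for large $N$ (Corollary 6).*

## 2 Background and notation

**PED layers.** Let $Y_1,\dots,Y_N\in\mathbb R^d$ be observations with entries $y_{si}$. A shallow PED model has weights $\mathsf W\in\mathbb R^{d\times l}$, a bias $B$, an elementwise nonlinearity $R$ and a prior $\mathcal N(0,\lambda^{-1}\mathsf I)$. With a unit-variance Gaussian likelihood, twice the negative log posterior of the latent is, up to a constant,
$$F_Y(z)=\|Y-R(\mathsf Wz+B)\|^2+\lambda\|z\|^2. \tag{1}$$
Put $\rho=R'$ and $\sigma=RR'$. The layer solves $z=f(z)$, where
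$$f(z)=z-\frac{\nabla F_Y(z)}{2\lambda}=\frac1\lambda\mathsf W^\top\big(Y\odot\rho(\mathsf Wz+B)-\sigma(\mathsf Wz+B)\big).$$
Tsuchida and Ong (2022, Theorem 1) prove uniqueness under the following *spectral condition*.

**Assumption 1.** The function $R$ is $C^2$, the number $\kappa=\lambda^{-1}\sup_{\eta,s,i}\big(y_{si}\rho'(\eta)-\sigma'(\eta)\big)$ is finite, and $\kappa\|\mathsf W^\top\mathsf W\|_2<1$.

**General decoders.** We also consider
$$F_Y(z)=\|Y-\gamma(z)\|^2+P(z),\qquad z\in\Omega, \tag{2}$$
where $\Omega\subseteq\mathbb R^l$ is open and convex, $\gamma:\Omega\to\mathbb R^d$ is continuous, and $P:\Omega\to[0,\infty)$. Write $F_s=F_{Y_s}$. The model has *convex inference* if every $F_s$ is convex.

For a probability vector $p$, the objective at $Y=\sum_sp_sY_s$ differs from $\sum_sp_sF_s$ by a constant. Convexity on the data therefore extends to their convex hull. We call a $C^2$ model *well-posed on the hull* if, for every such $Y$, the function $F_Y$ has exactly one stationary point and its Hessian there is positive definite. For PED this gives a unique fixed point at which implicit differentiation is valid.

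**Explained variance.** Let $\bar Y$ be the mean of the data. Define
$$V=\frac1N\sum_s\|Y_s-\bar Y\|^2>0,\qquad r=\max_s\|Y_s-\bar Y\|,\qquad \beta=1-\frac1{NV}\sum_s\inf F_s .$$
We call $\beta$ the fraction of variance explained. Maximising it is the PED training problem without the prior on the parameters. Let $\beta_{\rm PCA}$ be the sum of the $l$ largest eigenvalues of the data covariance, divided by $V$. For the vertices of a regular simplex and $l<N$, we have $r^2=V$ and $\beta_{\rm PCA}=l/(N-1)$.

## 3 Limits of convex inference

### 3.1 Comparison with PCA

**Setup.** The Jacobian of a PED layer is symmetric. Several apparently different routes to well-posedness therefore all lead to convexity.

**Lemma 1.** *Let $R$ be $C^2$ and let $Y$ be a data point. The objective (1) is convex if any of the following holds:*

1. *Assumption 1.*
2. *For some $\alpha>0$, the map $(1-\alpha)\,\mathrm{id}+\alpha f$ is nonexpansive in some norm.*
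3. *The map $\mathrm{id}-f$ is monotone in some inner product.*

**Results.** Our first theorem needs no assumption on the size or architecture of the decoder.

**Theorem 1.** *Every model (2) with convex inference satisfies*
$$\beta^3\le C\,l\,\beta_{\rm PCA}\,(r^2/V)^2,\qquad C=1.1\times10^6.$$
*In particular, on a regular simplex with $N$ vertices, $l^2\ge\beta^3(N-1)/C$.*

To prove it, we linearise the decoder at a random point near the mean latent. Convexity forces this linearisation to correlate with the data. Integration by parts bounds the correlation by the variance that a linear model can explain. The factor $l$ is the cost of finding a sufficiently smooth distribution inside the convex hull of the latents. Gaussian latents incur no such cost.

**Theorem 2.** *In (2), let $\Omega=\mathbb R^l$, let $\gamma$ be $C^1$ and Lipschitz, and let $P$ be $C^1$. Let $(Y,Z)$ be jointly distributed, with $Z$ Gaussian and $Y$ of total variance $V\in(0,\infty)$. Suppose $F_Y$ is almost surely convex, and put $\beta=1-\mathbb E F_Y(Z)/V$. Then linear regression on $Z$ explains at least a fraction $\beta^3/432$ of the variance of $Y$. Hence $\beta_{\rm PCA}\ge\beta^3/432$.*

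Here $Z$ may be the MAP estimate or a latent used to generate $Y$. The proofs of Lemma 1 and both theorems are in Appendix A.

### 3.2 A decoder that attains the bound

**Theorem 3.** *Let the data be the $N\ge2$ vertices of a regular simplex in $\mathbb R^d$, with $d\ge N+1$, and let $\varepsilon>0$. For $l=2\lceil\sqrt N\rceil$, there are a smooth decoder on $\mathbb R^l$ and a penalty $P(z)=\lambda\|z\|^2$ such that every $F_s$ is strongly convex and $\beta\ge1-\varepsilon$.*

In this example $\beta_{\rm PCA}=O(1/l)$, so the factor $l$ in Theorem 1 is optimal up to a constant. The decoder labels each vertex by a pair $(i,j)$, splits the latent as $(a,b)$, and outputs a smoothed version of $\min(a_i,b_j)$. See Appendix B.

### 3.3 The spectral condition

Assumption 1 controls each observed coordinate separately, which is a stronger restriction. Call a coordinate an *indicator* of $s$ if it equals $1$ in $Y_s$ and $0$ in all other data points.

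**Theorem 4.** *Let $N\ge26$, and suppose each $s$ has at least $k\ge V/2$ indicator coordinates. Every shallow PED model satisfying Assumption 1 and $\beta\ge15/16$ has $l\ge N/74-1$.*

One-hot data satisfy the hypothesis with $k=1$. The proof is in Appendix C.

### 3.4 Related work and other considerations

**Nonlinear models and PCA.** Convex inference is also central to exponential family PCA (Collins et al., 2001) and generalised low rank models (Udell et al., 2016). Logistic PCA can represent sparse graphs at very low rank (Chanpuriya et al., 2020). This is consistent with Theorem 1, since its convex objective is not a squared error. Conde Mendes et al. (2026) study a model in which nonlinear autoencoders learn structure that PCA misses. We know of no earlier comparison with PCA that is governed by the well-posedness guarantee.

**Exploration of convex functions.** The closest inequalities we know come from bandit convex optimisation (Bubeck and Eldan, 2018). Lattimore (2020, Theorem 3) bounds the information ratio of convex functions in dimension $l$ by $l^4$, up to logarithms. Applied to the objectives of a regular simplex, a bound of that order gives $l\gtrsim N^{1/4}$. Theorem 1 gives the sharp order $\sqrt N$ with no logarithms. It uses the bound $r$ on the data and is not a general information ratio bound.

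Bakhtiari et al. (2025) show that the information ratio can be quadratic in the dimension, up to logarithms, and Lattimore (2021) obtains a nearly linear ratio for ridge functions. These are counterparts of Theorems 3 and 4 for that problem. Bakhtiari et al. (2026) recently improved the adversarial regret to $\tilde O(l^{3/2}\sqrt n)$ over $n$ rounds, using an online Newton method.

**Tools.** We use volume sampling (Avron and Boutsidis, 2013; Dereziński et al., 2022) and the integration by parts behind the van Trees inequality (Gill and Levit, 1995). The trace argument for rank in Theorem 4 is familiar from equilateral sets (Alon and Pudlák, 2003). The construction in §4 rests on the classical fact that hyperbolic distance is a squared Hilbert space distance (Faraut and Harzallah, 1974), in the form given by Crofton's formula (Santaló, 1976; Robertson, 1998). The use of the hyperbolic plane to embed trees, including stars, is also well known (Sarkar, 2011).

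**Deep PED.** Suppose a deep PED objective with Gaussian observations is jointly convex in its latents. Minimising over all but the first latent layer gives a convex objective of the form (2). Theorem 1 then applies, with $l$ the width of that layer.

## 4 An example on 2D latent space

The preceding bounds need not hold for layers that are only required to be well-posed.

**Theorem 5.** *Let $R(\eta)=1/(1+e^{-\eta})$. For every $N\ge3$ and $\varepsilon>0$, there are a dimension $d\ge N+1$, data $Y_1,\dots,Y_N\in\mathbb R^d$ and a shallow PED model (1) with $l=2$ such that:*

1. *The data are the vertices of a regular simplex, and each has at least $V/2$ indicator coordinates.*
2. *The model is well-posed on the hull, and each fixed point is the global MAP estimate.*
3. *$\beta\ge1-\varepsilon$, whereas $\beta_{\rm PCA}=2/(N-1)$.*

**Construction.** A steep logistic unit records which side of a line the latent lies on. The squared distance between two decoded points then counts the lines that separate their latents. In the Klein model of the hyperbolic plane, geodesics are straight lines, and a suitable distribution of lines makes this count proportional to hyperbolic distance.

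Equally spaced points on a large hyperbolic circle are nearly equidistant, so they decode to a nearly regular simplex. Hyperbolic distance is also convex along geodesics traversed at unit speed. This makes every stationary point a minimum, although the objective need not be convex in the coordinates of the layer. Appendix D gives the proof.

**Corollary 6.** *Fix $\beta_0\in[15/16,1)$ and take the data of Theorem 5 with $\varepsilon=1-\beta_0$. For all sufficiently large $N$, the smallest latent dimensions that achieve $\beta\ge\beta_0$ are those in Table 1.*

## 5 Discussion and conclusion

On the data of §4, the spectral condition permits only a constant-factor saving over PCA. Changing the condition and the decoder can reduce the dimension to order $\sqrt N$, and no further while inference is convex. The original architecture is nevertheless well-posed with two latents. Guarantees that use a curved latent geometry can therefore reach models that global contraction in a fixed norm cannot.

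Our results have limits. They concern Gaussian likelihoods and charge the model for its prior penalty. We do not claim that the exponent of $\beta$ or the constants are optimal. For shallow PED with convex inference but without Assumption 1, we locate the required dimension only between orders $\sqrt N$ and $N$. Theorem 5 does not bound the ambient dimension or the conditioning of the layer.

## References

- N. Alon and P. Pudlák. Equilateral sets in $\ell_p^n$. *GAFA*, 2003.
- H. Avron and C. Boutsidis. Faster subset selection for matrices and applications. *SIAM J. Matrix Anal. Appl.*, 2013.
- S. Bai, J. Z. Kolter and V. Koltun. Deep equilibrium models. *NeurIPS*, 2019.
- A. Bakhtiari, T. Lattimore and C. Szepesvári. Thompson sampling for bandit convex optimisation. *COLT*, 2025.
- A. Bakhtiari, K. Jamieson, T. Lattimore and L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.
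- S. Bubeck and R. Eldan. Exploratory distributions for convex functions. *Math. Stat. Learn.*, 2018.
- S. Chanpuriya, C. Musco, K. Sotiropoulos and C. Tsourakakis. Node embeddings and exact low-rank representations of complex networks. *NeurIPS*, 2020.
- M. Collins, S. Dasgupta and R. Schapire. A generalization of principal components analysis to the exponential family. *NeurIPS*, 2001.
- V. Conde Mendes et al. A solvable high-dimensional model where nonlinear autoencoders learn structure invisible to PCA while test loss misaligns with generalization. arXiv:2602.10680, 2026.
- M. Dereziński, M. Warmuth and D. Hsu. Unbiased estimators for random design regression. *JMLR*, 2022.
- L. El Ghaoui, F. Gu, B. Travacca, A. Askari and A. Tsai. Implicit deep learning. *SIAM J. Math. Data Sci.*, 2021.
- J. Faraut and K. Harzallah. Distances hilbertiennes invariantes sur un espace homogène. *Ann. Inst. Fourier*, 1974.
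- R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
- T. Lattimore. Improved regret for zeroth-order adversarial bandit convex optimisation. arXiv:2006.00475, 2020.
- T. Lattimore. Minimax regret for bandit convex optimisation of ridge functions. arXiv:2106.00444, 2021.
- G. Robertson. Crofton formulae and geodesic distance in hyperbolic spaces. *J. Lie Theory*, 1998.
- L. Santaló. *Integral Geometry and Geometric Probability*. Addison-Wesley, 1976.
- R. Sarkar. Low distortion Delaunay embedding of trees in hyperbolic plane. *Graph Drawing*, 2011.
- R. Tsuchida and C. S. Ong. Deep equilibrium models as estimators for continuous latent variables. arXiv:2211.05943, 2022.
- M. Udell, C. Horn, R. Zadeh and S. Boyd. Generalized low rank models. *Found. Trends Mach. Learn.*, 2016.
- E. Winston and J. Z. Kolter. Monotone operator equilibrium networks. *NeurIPS*, 2020.

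## A Proofs for convex inference

**Proof of Lemma 1.** Under Assumption 1, put $\kappa_+=\max(\kappa,0)$. Since $-\frac12\partial_\eta^2(y-R(\eta))^2=y\rho'(\eta)-\sigma'(\eta)$, we have
$$\eta\mapsto(y_{si}-R(\eta+B_i))^2+\lambda\kappa_+\eta^2\ \text{ is convex},\qquad \kappa_+\mathsf W^\top\mathsf W\preceq\mathsf I. \tag{3}$$
Summing over coordinates and adding $\lambda z^\top(\mathsf I-\kappa_+\mathsf W^\top\mathsf W)z$ proves convexity.

For the other cases, suppose $\nabla^2F_Y$ has a negative eigenvalue at some point, with eigenvector $v$. The Jacobian of $(1-\alpha)\,\mathrm{id}+\alpha f$ multiplies $v$ by a number greater than one, which rules out case 2. The Jacobian of $\mathrm{id}-f$ multiplies $v$ by a negative number, which rules out case 3. ∎

Translate the data and decoder so that $Y$ has mean zero, and put $\Psi=\|\gamma\|^2+P$. Then
$$F_Y=\|Y\|^2-2\langle Y,\gamma\rangle+\Psi,\qquad \big|\sqrt{F_Y}-\sqrt\Psi\big|\le\|Y\|. \tag{4}$$
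The inequality is the triangle inequality for $(\gamma,\sqrt P)$ and $(Y,0)$. Under convex inference, $\Psi=\mathbb EF_Y-V$ is convex.

**Lemma 2.** *Let $\gamma$ and $P$ be $C^1$, with $0\in\Omega$. Let $Y$ and $Z\in\Omega$ be centred and square-integrable, with $F_Y$ almost surely convex. Put $V=\mathbb E\|Y\|^2$, $G=V-\mathbb EF_Y(Z)$ and $\mathsf M=\mathbb E[YZ^\top]$. Suppose a random vector $U\in\Omega$ and constants $K\ge V$ and $J\ge0$ satisfy $\mathbb E\Psi(U)\le K$ and*
$$\mathbb E\langle\mathsf M,D\gamma(\epsilon U)\rangle\le\epsilon^{-1}\sqrt{J\,\mathbb E\|\gamma(\epsilon U)\|^2}\qquad(0<\epsilon\le\tfrac12). \tag{5}$$
*Then $G^3\le27JK^2$.*

*Proof.* For fixed $t\in\Omega$, take expectations in $F_Y(Z)\ge F_Y(t)+\nabla F_Y(t)\cdot(Z-t)$. By (4),
$$G\le t\cdot\nabla\Psi(t)-\Psi(t)+2\langle\mathsf M,D\gamma(t)\rangle .$$
At $t=\epsilon U$, convexity and nonnegativity of $\Psi$ give
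$$t\cdot\nabla\Psi(t)\le\frac{\epsilon}{1-\epsilon}\big(\Psi(U)-\Psi(t)\big)\le2\epsilon\Psi(U).$$
The number $\psi=\mathbb E\Psi(\epsilon U)$ is finite by convexity. Using (5) and $\|\gamma\|^2\le\Psi$, we obtain
$$G\le2\epsilon K-\psi+2\epsilon^{-1}\sqrt{J\psi}\le2\epsilon K+J/\epsilon^2 .$$
If $0<J\le K/8$, choose $\epsilon=(J/K)^{1/3}$. If $J=0$, let $\epsilon\to0$. If $J>K/8$, use $G\le V\le K$. ∎

When $Z$ has identity covariance, $\mathrm{Cov}(Y-\mathsf MZ)=\mathrm{Cov}(Y)-\mathsf M\mathsf M^\top$. Thus $\|\mathsf M\|_F^2$ is the variance explained by regression on $Z$. Since $\mathsf M\mathsf M^\top\preceq\mathrm{Cov}(Y)$ has rank at most $l$,
$$\|\mathsf M\|_F^2\le\beta_{\rm PCA}V. \tag{6}$$

**Proof of Theorem 1.** Fix arbitrary $z_s\in\Omega$ and put $G=V-\frac1N\sum_sF_s(z_s)$. It suffices to prove $G^3\le Cl\beta_{\rm PCA}Vr^4$ when $G>0$.

*Reductions.* Convolve $\gamma$ and $\Psi$ with the same smooth probability density of small support. On a convex neighbourhood of the hull of the $z_s$, this preserves convexity of the objectives in (4). It preserves $\Psi\ge\|\gamma\|^2$ by Jensen's inequality. The values at the $z_s$ converge as the support shrinks, so we may assume smoothness.

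Since $G>0$, some $u$ has $F_u(z_u)\le r^2$. By (4), $\Psi(z_u)\le4r^2$, and $F_s(z_u)\le9r^2$ for every $s$. Replace $z_s$ by $z_u$ whenever this lowers $F_s$. This can only increase $G$, and afterwards $\Psi(z_s)\le K:=16r^2$ for all $s$.

Let $(Y,Z)$ be uniform on the pairs $(Y_s,z_s)$. Restrict to the affine hull of the $z_s$, of dimension $n\le l$. We have $n\ge1$, as otherwise $G=-\Psi(z_1)\le0$. After an affine change of coordinates, $Z$ is centred with covariance $\mathsf I_n$.

*Choosing latents.* Let $m=2n$, take independent copies $X_1,\dots,X_m$ of $Z$, and put $\mathsf S=\sum_jX_jX_j^\top$. Expanding the determinant gives $\mathbb E\det(X_1,\dots,X_n)^2=n!$. By Cauchy–Binet, $\mathbb E\det\mathsf S=m!/(m-n)!$.

For a unit vector $v$, the number $v^\top\mathrm{adj}(\mathsf S)v$ is the determinant of the compression of $\mathsf S$ to $v^\perp$. The same calculation in dimension $n-1$ gives $\mathbb E\,\mathrm{adj}\,\mathsf S=\frac{m!}{(m-n+1)!}\mathsf I$. Hence
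$$\mathbb E\,\mathrm{tr}\big(\mathsf M\,\mathrm{adj}(\mathsf S)\mathsf M^\top\big)=\frac{\|\mathsf M\|_F^2}{n+1}\,\mathbb E\det\mathsf S .$$
The adjugate is positive semidefinite and $\mathbb E\det\mathsf S>0$. So some realisation has $\mathsf S$ invertible and $\mathrm{tr}(\mathsf M\mathsf S^{-1}\mathsf M^\top)\le\|\mathsf M\|_F^2/(n+1)$. Fix it and set $c_j=\mathsf M\mathsf S^{-1}X_j$. Then
$$\mathsf M=\sum_jc_jX_j^\top,\qquad\sum_j\|c_j\|^2\le\frac{\|\mathsf M\|_F^2}{n+1}.$$

*Integration by parts.* Let $\xi_1,\dots,\xi_m$ be independent with density $2\sin^2(\pi\xi)$ on $[0,1]$. Their scores $\zeta_j=2\pi\cot(\pi\xi_j)$ have mean zero and variance $4\pi^2$. Put $U=\frac1m\sum_j\xi_jX_j$. The hull of the $z_s$ contains $0$ and hence $U$, so $\Psi(U)\le K$. The density vanishes at both endpoints, and therefore
$$\mathbb E\langle\mathsf M,D\gamma(\epsilon U)\rangle=\frac m\epsilon\sum_j\mathbb E\big\langle c_j,\partial_{\xi_j}\gamma(\epsilon U)\big\rangle=-\frac m\epsilon\,\mathbb E\Big\langle\sum_j\zeta_jc_j,\gamma(\epsilon U)\Big\rangle .$$
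By Cauchy–Schwarz, (5) holds with $J=4\pi^2m^2\sum_j\|c_j\|^2\le16\pi^2l\|\mathsf M\|_F^2$. Lemma 2 and (6) give
$$G^3\le27\cdot16\pi^2\cdot256\;l\beta_{\rm PCA}Vr^4\le Cl\beta_{\rm PCA}Vr^4.\qquad∎$$

**Proof of Theorem 2.** Assume $\beta>0$. After restricting to the affine support of $Z$ and changing coordinates, $Z$ is standard Gaussian. Let $U$ have the same law. By (4),
$$\mathbb E\Psi(U)\le2V+2\,\mathbb EF_Y(Z)\le4V.$$
Gaussian integration by parts gives $\mathbb E\langle\mathsf M,D\gamma(\epsilon U)\rangle=\epsilon^{-1}\mathbb E\langle\mathsf MU,\gamma(\epsilon U)\rangle$. Thus (5) holds with $J=\|\mathsf M\|_F^2$. Lemma 2 yields $(\beta V)^3\le432\|\mathsf M\|_F^2V^2$, and (6) completes the proof. ∎

## B Proof of Theorem 3

Isometries and rescaling of the data preserve the claim, so take $Y_s=e_s\in\mathbb R^{N+1}$. Let $m=\lceil\sqrt N\rceil$, and assign each $s$ a distinct pair $(i,j)\in\{1,\dots,m\}^2$. For $z=(a,b)\in\mathbb R^{2m}$, with positive and negative parts $z_\pm$, define
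$$\gamma^0_s(z)=\min(a_i,b_j),\qquad\Psi^0(z)=\tfrac14\|z_+\|_1^2+m\|z_-\|_2^2 .$$
Each $\gamma^0_s$ is concave and $\Psi^0$ is convex. We also have
$$\min(a_i,b_j)^2\le(a_i)_+(b_j)_++(a_i)_-^2+(b_j)_-^2.$$
Summing over pairs and using $\|a_+\|_1\|b_+\|_1\le\frac14\|z_+\|_1^2$ gives $\|\gamma^0\|^2\le\Psi^0$.

Convolve both functions with a smooth probability density supported in the ball of radius $\delta$, obtaining $\gamma^\delta$ and $\Psi^\delta$. Concavity, convexity and the last inequality persist. The decoder
$$\gamma=\Big(\gamma^\delta,\sqrt{\Psi^\delta-\|\gamma^\delta\|^2+\delta}\Big)$$
is therefore smooth, and
$$F_s=1+\delta-2\gamma_s^\delta+\Psi^\delta+\lambda\|z\|^2$$
is strongly convex. At $z=(e_i,e_j)$ we have $\gamma_s^0=\Psi^0=1$. Hence $\inf F_s\to0$ as $\delta,\lambda\to0$. ∎

## C Proof of Theorem 4

Let $z_u$ minimise $F_u$. For an indicator coordinate $i$ of $s$, put $h_u=(\mathsf Wz_u)_i$ and
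$$c(h)=\big(R(h+B_i),\sqrt{\lambda\kappa_+}\,h\big),\qquad\phi_0=\|c\|^2,\qquad\phi_1=\|c-(1,0)\|^2 .$$
Both $\phi_0$ and $\phi_1$ are convex by (3). Call $\phi_1(h_s)+\sum_{u\ne s}\phi_0(h_u)$ the *loss* of this coordinate.

By (3), the losses of all indicator coordinates sum to at most $\sum_uF_u(z_u)\le NV/16\le kN/8$. For each $s$, choose its indicator of least loss. These losses sum to at most $N/8$, so at least $N/2$ of them are at most $1/4$. Call those indices $s$ *good*.

Fix a good $s$. Let $h_\ast$ minimise $\phi_0$ among the $h_u$ with $u\ne s$. Since $N\ge26$, we have $\phi_0(h_\ast)\le1/100$. Also $\phi_1(h_s)\le1/4$. The triangle inequality gives
$$\phi_1(h_\ast)-\phi_1(h_s)\ge0.81-0.25>\tfrac12,\qquad\phi_0(h_s)\ge\tfrac14>\phi_0(h_\ast).$$
Define $x_{su}=(h_u-h_\ast)/(h_s-h_\ast)$, so that $x_{ss}=1$.

Let $u\ne s$. If $x_{su}>1$, convexity would give $\phi_0(h_u)>1/4$, which is impossible. For $x_{su}\le1$, convexity of $\phi_1$, applied separately for each sign of $x_{su}$, gives the first inequality in
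$$\tfrac12|x_{su}|\le|\phi_1(h_u)-\phi_1(h_\ast)|\le3\|c(h_u)-c(h_\ast)\|\le6\|c(h_u)\|.$$
The other two use $\|c(h_\ast)\|\le\|c(h_u)\|\le1/2$. It follows that $\sum_ux_{su}^2\le1+144/4=37$.

Let $\mathsf X=(x_{su})$ be restricted to the $n\ge N/2$ good indices. It is obtained from a matrix of rank at most $l$ by shifting and scaling each row, so its rank is at most $l+1$. Therefore
$$n^2=(\mathrm{tr}\,\mathsf X)^2\le\mathrm{rank}(\mathsf X)\,\|\mathsf X\|_F^2\le37n(l+1).\qquad∎$$

## D The hyperbolic layer

### D.1 Facts from hyperbolic geometry

We use the Klein model on the open unit disc, with distance $d_H$. A point at hyperbolic distance $a$ from the origin has Euclidean norm $\tanh a$. Let $n_\theta=(\cos\theta,\sin\theta)$ and $I_{\theta,b}(z)=\mathbf 1\{n_\theta\cdot z>b\}$. Crofton's formula (Santaló, 1976) states that
$$d_H(z,x)=\int_0^{2\pi}\!\!\int_{-1}^1|I_{\theta,b}(z)-I_{\theta,b}(x)|\,\frac{db\,d\theta}{4(1-b^2)^{3/2}}, \tag{7}$$
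where the measure on lines is invariant under hyperbolic isometries.

Let $\ell$ be a unit-speed geodesic at distance $a$ from $x$, and put $\Delta(\tau)=d_H(\ell(\tau),x)$. Then $\cosh\Delta=\cosh a\cosh(\tau-\tau_0)$ for some $\tau_0$. So $\Delta$ is convex, and when $a>0$,
$$\Delta''=\coth\Delta\,\frac{\sinh^2a}{\sinh^2\Delta}>0. \tag{8}$$

### D.2 Proof of Theorem 5

Constants in $O(\cdot)$ depend only on $N$. Fix a large radius $L$. Let $t_s$ lie at hyperbolic distance $L$ from the origin, at angle $2\pi s/N$. For $s\ne u$,
$$\sinh\big(d_H(t_s,t_u)/2\big)=\sinh L\;|\sin(\pi(s-u)/N)|,$$
so $d_H(t_s,t_u)=2L+O(1)$. Let $\nu_s$ be a smooth probability density supported in the hyperbolic unit ball about $t_s$. These balls lie in the Euclidean disc of radius $r_0=\tanh(L+1)$.

**Step 1: a continuum of units.** Choose $r_1\in(r_0,1)$ and a smooth, even, compactly supported $\omega\ge0$ that equals $\frac14(1-b^2)^{-3/2}$ on $[-r_1,r_1]$. Take $r_1$ so close to $1$ that
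$$\int_{r_0}^{r_1}\omega>\int_0^{r_0}\omega. \tag{9}$$
Let $d\mu=\omega(b)\,db\,d\theta$, with total mass $|\mu|$. Define
$$y_s(\theta,b)=\int I_{\theta,b}\,d\nu_s,\qquad E_s(z)=\int\big(y_s-I_{\theta,b}(z)\big)^2d\mu .$$
The function $y_s$ is smooth. Expanding the square,
$$E_s(z)=\int y_s^2\,d\mu+\int_0^{2\pi}g_{s,\theta}(n_\theta\cdot z)\,d\theta,\qquad g_{s,\theta}(a)=\int_{-\infty}^a(1-2y_s)\,\omega\,db. \tag{10}$$
Thus $E_s$ is smooth with bounded derivatives.

Put $c_s=\int y_s(1-y_s)\,d\mu=\frac12\iint d_H\,d\nu_s\,d\nu_s\in[0,1]$. By (7), for $\|z\|\le r_1$ and $s\ne u$,
$$E_s(z)=\int d_H(z,x)\,d\nu_s(x)-c_s, \tag{11}$$
$$\int(y_s-y_u)^2d\mu=\iint d_H\,d\nu_s\,d\nu_u-c_s-c_u=2L+O(1). \tag{12}$$
In particular, $E_s(t_s)\le1$.

**Step 2: stationary points.** For a probability vector $p$, write $E_p$, $y_p$ and $\nu_p$ for the corresponding mixtures.

First let $\|z\|\ge r_1$. We have $0\le y_p\le1$, with $y_p=0$ for $b>r_0$ and $y_p=1$ for $b<-r_0$. Differentiating (10) and writing $a=n_\theta\cdot z$ gives
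$$z\cdot\nabla E_p(z)=\int_0^{2\pi}\big(1-2y_p(\theta,a)\big)\,\omega(a)\,a\,d\theta\ge4\Big(\int_{r_0}^{r_1}-\int_0^{r_0}\Big)\frac{\omega(a)\,a\,da}{\sqrt{\|z\|^2-a^2}}>0. \tag{13}$$
Positivity follows from (9), because $a/\sqrt{\|z\|^2-a^2}$ is increasing.

Now let $z$ be stationary, so that $\|z\|<r_1$. Let $\ell$ be any unit-speed geodesic with $\ell(0)=z$. It has $\nu_p$-measure zero. Fatou's lemma, applied to the nonnegative second differences in (11), and (8) give $(E_p\circ\ell)''(0)>0$. Since the gradient vanishes, this derivative equals $\ell'(0)^\top\nabla^2E_p(z)\ell'(0)$. Hence the Euclidean Hessian is positive definite. By compactness,
$$\min_{p,\ \|z\|\le r_1}\ \max\big\{\|\nabla E_p(z)\|,\ \lambda_{\min}(\nabla^2E_p(z))\big\}>0. \tag{14}$$
This property persists under perturbations of the $E_s$ that are small in $C^2$ on that disc.

**Step 3: the prior and the logistic function.** Choose $\lambda_0\in(0,1/2)$ so small that (14) holds for $E_p+\lambda_0\|z\|^2$. For $h>0$, define
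$$E_s^h(z)=\int\Big(y_s-R\big((n_\theta\cdot z-b)/h\big)\Big)^2d\mu .$$
Since $R^2=R-R'$, this has the form (10) with $g_{s,\theta}$ replaced by $(g_{s,\theta}-h\omega)\ast k_h$. Here $k_h(a)=R'(a/h)/h$ is an approximate identity. Thus $E_s^h\to E_s$ as $h\to0$, together with two derivatives, uniformly on $\mathbb R^2$.

Fix $h$ so small that (14) holds for $E_p^h+\lambda_0\|z\|^2$, that $E_s^h(t_s)<3/2$, and that $\sup\|\nabla E_s^h-\nabla E_s\|<2\lambda_0r_1$. By (13), the radial derivative of $E_p^h+\lambda_0\|z\|^2$ is positive whenever $\|z\|\ge r_1$.

**Step 4: finitely many units.** Draw $d_0$ independent pairs $(\theta_i,b_i)$ from $\mu/|\mu|$, and put $q=d_0/|\mu|$. Set
$$y_{si}=y_s(\theta_i,b_i),\qquad \mathsf W_{i,:}=n_{\theta_i}^\top/h,\qquad B_i=-b_i/h,\qquad\lambda=q\lambda_0.$$
By the uniform law of large numbers, almost surely $F_s/q\to E_s^h+\lambda_0\|z\|^2$ in $C^2$ on compact sets as $d_0\to\infty$.

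The reconstruction term in $F_s/q$ has gradient of norm at most $|\mu|/(2h)$. So no mixture has a stationary point with $\|z\|>|\mu|/(4h\lambda_0)$, whatever $d_0$ is. On the remaining compact set, the conclusions of Step 3 persist for large $d_0$. Every stationary point of every mixture is then a nondegenerate local minimum, and $\inf F_s\le2q$.

Each mixture is coercive, so every trajectory of its negative gradient flow converges to one of these isolated minima. Their basins are open and disjoint, and they cover the connected set $\mathbb R^2$. There is therefore exactly one, and it is the global minimum. This proves item 2.

**Step 5: the data.** Whenever $b_i<0$, replace $(\theta_i,b_i)$ by $(\theta_i+\pi,-b_i)$. This replaces both the data entry and the decoded entry by one minus their values. Objectives and pairwise distances are unchanged, and the origin now lies on the zero side of every line.

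The lines that separate $t_s$ from the origin have measure $L$. Those that also separate a given $t_u$ from the origin have measure $L-d_H(t_s,t_u)/2=O(1)$. By invariance, the lines that meet any of the $N$ unit balls have measure $O(1)$. Each remaining line gives an indicator of $s$. For large $d_0$, every $s$ therefore has at least $q(L-O(1))$ indicators.

Let $\mathsf C=\mathsf I-\mathbf 1\mathbf 1^\top/N$. By (12), for large $d_0$ the Gram matrix of the centred data is $\Gamma=q(L\mathsf C+O(1))$. Put $c=\|\Gamma\|_2=q(L+O(1))$. The matrix $c\mathsf C-\Gamma$ is positive semidefinite, annihilates $\mathbf 1$, and has trace $O(q)$. Let $v_s$ be the columns of its square root.

Append the $N$ coordinates $\frac12\mathbf 1+v_s$ to $Y_s$, and append zero rows to $\mathsf W$ and $B$. Since $R(0)=1/2$, this adds the constant $\|v_s\|^2=O(q)$ to $F_s$ and preserves item 2. The centred Gram matrix becomes $c\mathsf C$, so the data form a regular simplex with $V=c(N-1)/N$. Finally, $1-\beta=O(1/L)$, and the number of indicators exceeds $V/2$ for large $L$. This proves items 1 and 3. ∎

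### D.3 Proof of Corollary 6

The first row of Table 1 follows from $\beta_{\rm PCA}=l/(N-1)$. For the second, Theorem 4 gives the lower bound. The identity nonlinearity satisfies Assumption 1, and with $l=N-1$ and small $\lambda$ it gives the upper bound. Theorems 1 and 3 give the third row. Theorem 5 gives the upper bound in the last row, so it remains to exclude $l=1$.

Suppose a $C^2$ model with one latent is well-posed on the hull. For each $t$, the convex hull of the points $(F_s'(t),F_s''(t))$ misses the closed ray $\{(0,b):b\le0\}$. Strict separation gives numbers $a$ and $e\ge0$ with $aF_s'(t)+eF_s''(t)>0$ for all $s$. Increasing $e$ slightly and rescaling, we may take $e=1$.

These inequalities are open in $t$ and convex in $a$. A partition of unity therefore gives a smooth function $a(t)$ with $F_s''+aF_s'>0$ everywhere. Introduce a new coordinate $\tau$ with $\tau'(t)=\exp(-\int^t a)$. Then
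$$\frac{d^2F_s}{d\tau^2}=\frac{F_s''+aF_s'}{(\tau')^2}>0 .$$
In this coordinate, the model has the form (2) on an open interval, with convex inference and the same $\beta$. Theorem 1 gives $\beta^3\le C/(N-1)$, so $\beta<\beta_0$ for large $N$. ∎
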